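# The largest $k$th singular value of a stochastic matrix

Claude

*Autonomous unpublished manuscript*

**Summary**

In this article, we ask how large the $k$th singular value of an $n$-by-$n$ stochastic matrix can be. Let $2\le k\le n$ and write $n=qk+r$ with $0\le r<k$. Matrices of zeros and ones attain $\sigma_k^2=q$. We show that this value is optimal if and only if $r\le1$. For $r\ge2$, we determine $\log(2/\Delta)$ up to absolute constant factors, where $\Delta$ is the largest possible excess of $\sigma_k^2$ over $q$. As $k/r\to\infty$, the excess is exponentially small in $k/r$ if $q=1$ and polynomially small if $q\ge k/r$. For fixed $q\ge2$, it equals $\exp\big(-\Theta(\sqrt{\log(k/r)}\;2^{\sqrt{2\log(k/r)}})\big)$, with logarithms to base 2. In particular, a stochastic matrix of order $n\ge3$ can have $n-2$ singular values greater than one, but no more.

**KEYWORDS** inertia, inverse singular value problem, realizability, stochastic matrix

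**MOS SUBJECT CLASSIFICATION** 15A18; 15A29; 15A42; 15B51; 65F18

## 1 | INTRODUCTION

The stochastic inverse singular value problem (StISVP) asks for a row stochastic matrix with given singular values. Ma and Bai [1] treated it by a Riemannian inexact Newton-CG method, under the hypothesis that the given list is realizable. The most basic question about this hypothesis concerns a single entry of the list.

**Problem.** *Given $2\le k\le n$, find the maximum of $\sigma_k(C)$ over all $n$-by-$n$ stochastic matrices $C$.*

Write $n=qk+r$ with $0\le r<k$, and define
$$\Delta=\Delta(n,k):=\max_C\sigma_k(C)^2-q .$$
A stochastic matrix of zeros and ones that has $k$ nonzero columns, filled as evenly as possible, satisfies $\sigma_k^2=q$. Also, $k\sigma_k(C)^2\le\|C\|_F^2\le n$ for every stochastic $C$. Hence
$$0\le\Delta\le r/k. \tag{1}$$
We know of no earlier improvement of either bound.

There are several related results. Inverse singular value problems with sign or pattern constraints were studied in References 2 and 3. The region of a single eigenvalue of a stochastic matrix is described by the Karpelevič theorem; see Reference 4. The bound $\sigma_1\le\sqrt n$, which settles the case $k=1$, appears in Reference 5. In References 6 and 7, the even partition of $n$ into $k$ parts was shown to maximize the diagonal product and the permanent of a stochastic matrix of rank at most $k$. The $k$th eigenvalue of a graph was studied in References 8 and 9; there the entries are bounded, rather than the row sums. The closest work is that of Charles et al. [10], who showed that a symmetric nonnegative matrix with zero diagonal can have only two nonpositive eigenvalues, however large its order. Lemma 2 below is an explicit form of their observation.

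In this article, we show that the even partition is optimal exactly when $r\le1$. Two spare rows suffice to raise all $k$ singular values above $\sqrt q$, for every $k$. For $r\ge2$, we find $\log(2/\Delta)$ up to absolute constant factors, uniformly in $n$ and $k$ (Theorem 1). The answer depends strongly on $q$. When $q\ge2$, differences between nearly equal rows can play the role of new spare rows at a much smaller scale. This mechanism can be iterated, and our upper bound shows that no other matrix does essentially better.

We use the following notation. Logarithms are to base 2. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants, and the constants in $O(\cdot)$ are absolute. A stochastic matrix, possibly rectangular, is a nonnegative matrix with unit row sums. The vectors $\mathbf e_j$ are the columns of the identity $I$, and $\mathbf e$ is the vector of ones. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $\nu(X)$ is the number of negative eigenvalues of $X$. The submatrix of $A$ formed by the columns in $S$ is $A_S$.

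Section 2 states the main theorem and gives the constructions. Section 3 proves the matching upper bounds. Section 4 contains some consequences, Section 5 two examples, and Section 6 concluding remarks. The bounds are combined in the Appendix.

## 2 | CONSTRUCTION OF STOCHASTIC MATRICES

In this section, we state the main result, reduce its lower bounds to the case of two spare rows, and construct the required matrices.

### 2.1 | Reformulation

For $r\ge1$, put $K:=k/r>1$. The proof of the following theorem is completed in the Appendix.

**Theorem 1.** *Let $2\le k\le n$ and $n=qk+r$ with $0\le r<k$.*

*(i) $\Delta=0$ if and only if $r\le1$.*

*(ii) If $r\ge2$ and $q=1$, then $K/68\le\log(2/\Delta)\le57K$.*

*(iii) If $r\ge2$ and $q\ge2$, then*
$$\log\frac2\Delta\asymp\frac{u\,2^u}{p},\qquad\text{where}\quad p:=\min\{q,\lceil K\rceil\},\quad u:=\sqrt{(\log p)^2+2\log K}.$$

If $q\ge K$, then $\log p\le u\le\log p+1$, and (iii) becomes $\log(2/\Delta)\asymp\log(2K)$. In general, $\sqrt{2\log K}\le u\le\log p+\sqrt{2\log K}$. Thus, for fixed $q\ge2$, the order of $\log(2/\Delta)$ is $\sqrt{\log(2K)}\,2^{\sqrt{2\log K}}$, with constants depending on $q$.

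For $q,k\ge1$, let $\delta(q,k)$ be the maximum of $\sigma_k(C)^2-q$ over all $(qk+2)$-by-$k$ stochastic matrices. Appending the rows of $I$ shows that $\delta(q,k)$ is nondecreasing in $q$.

Now let $r\ge2$. Split $k$ as evenly as possible into $\lfloor r/2\rfloor$ parts. Each part lies between $1$ and $\lceil3K\rceil\le4K$. Take the direct sum of optimal matrices for these parts, add one arbitrary stochastic row if $r$ is odd, and append zero columns. This gives
$$\Delta\ge\min_{1\le k'\le4K}\delta(q,k'). \tag{2}$$

### 2.2 | Chains

The first lemma produces a stochastic matrix from data that are easier to choose.

**Lemma 1.** *Let $F$ be a nonnegative $k$-by-$k$ matrix with zero diagonal, rows $\mathbf f_j^T$, and row sums $\varphi_j\le1/2$. Let $\mathbf 0\le\mathbf g_{j,s}\le\mathbf f_j/q$ entrywise for $1\le j\le k$ and $1\le s\le\lfloor q/2\rfloor$. Let $\mathbf x,\mathbf x'\in\mathbb R^k$ be nonzero nonnegative vectors, each with sum at most one. Then some $(qk+2)$-by-$k$ stochastic matrix $C$ satisfies $C^TC-qI\succeq Q$, where*
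$$Q:=F+F^T-3\,\mathrm{Diag}(\varphi_1,\dots,\varphi_k)+\sum_{j,s}\mathbf g_{j,s}\mathbf g_{j,s}^T+\mathbf x\mathbf x^T+\mathbf x'\mathbf x'^T. \tag{3}$$

*Proof.* Put
$$\mathbf a_j:=\mathbf e_j+(\mathbf f_j-\varphi_j\mathbf e_j)/q,\qquad \tilde{\mathbf g}_{j,s}:=\mathbf g_{j,s}-(\mathbf e^T\mathbf g_{j,s})\mathbf e_j .$$
For each $j$, take the rows $\mathbf a_j\pm\tilde{\mathbf g}_{j,s}$, together with $\mathbf a_j$ if $q$ is odd. These $q$ rows have sum one. They are nonnegative because $\mathbf g_{j,s}\le\mathbf f_j/q$ and $2\varphi_j/q\le1$. The last two rows are $\mathbf x$ and $\mathbf x'$, scaled up to have sum one. Then
$$C^TC\succeq q\sum_j\mathbf a_j\mathbf a_j^T+2\sum_{j,s}\tilde{\mathbf g}_{j,s}\tilde{\mathbf g}_{j,s}^T+\mathbf x\mathbf x^T+\mathbf x'\mathbf x'^T .$$
Expanding the first term and dropping its quadratic part gives
$$q\sum_j\mathbf a_j\mathbf a_j^T\succeq qI+F+F^T-2\,\mathrm{Diag}(\varphi_1,\dots,\varphi_k).$$
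Also, $\mathbf e^T\mathbf g_{j,s}\le\varphi_j/q$ implies
$$2\tilde{\mathbf g}_{j,s}\tilde{\mathbf g}_{j,s}^T\succeq\mathbf g_{j,s}\mathbf g_{j,s}^T-2(\varphi_j/q)^2\mathbf e_j\mathbf e_j^T .$$
Since $2\lfloor q/2\rfloor(\varphi_j/q)^2\le\varphi_j$, the result follows. ∎

For $m\ge1$ and distinct $s,t\in\{1,\dots,m\}$, define
$$\eta_m:=\frac1{5m^2},\qquad h^{(m)}_{st}:=1-\eta_m-\cos\frac{s-t}m .$$

**Lemma 2.** *We have $\eta_m\le h^{(m)}_{st}\le\frac52\eta_m(s-t)^2\le\frac12$. For all $\mathbf z\in\mathbb R^m$,*
$$\Big(\sum_sz_s\cos\frac sm\Big)^2+\Big(\sum_sz_s\sin\frac sm\Big)^2+\sum_{s\ne t}h^{(m)}_{st}z_sz_t\ge\eta_m\|\mathbf z\|^2. \tag{4}$$

*Proof.* The bounds follow from $\frac25\theta^2\le1-\cos\theta\le\frac12\theta^2$ for $|\theta|\le1$. The left side of (4) equals $(1-\eta_m)(\sum_sz_s)^2+\eta_m\|\mathbf z\|^2$. ∎

A *chain* of length $m$ and weight $\alpha\in(0,1]$ consists of indices $j_1<\dots<j_m$ and the following data, where $\kappa_s:=\alpha\,32^{-s}$:

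- the entries $F_{j_sj_t}:=h^{(m)}_{st}\kappa_s\kappa_t$ for $s<t$;
- the two *chain vectors* $\sum_s\kappa_s\cos(s/m)\,\mathbf e_{j_s}$ and $\sum_s\kappa_s\sin(s/m)\,\mathbf e_{j_s}$.

These entries add at most
$$\tfrac52\eta_m\kappa_s^2\sum_{d\ge1}d^2\,32^{-d}\le\eta_m\kappa_s^2/10 \tag{5}$$
to $\varphi_{j_s}$. Suppose that both chain vectors occur among the vectors in (3), and apply (4) with $z_s=\kappa_sy_{j_s}$. The total contribution of the chain to $\mathbf y^TQ\mathbf y$, including its share of the term with the $\varphi_j$, is then at least
$$\frac7{10}\eta_m\sum_s\kappa_s^2y_{j_s}^2\ge\alpha^2\,2^{-14m}\sum_sy_{j_s}^2. \tag{6}$$
Here we used $10m^2\le2^{4m}$.

**Theorem 2.** *For all $q,k\ge1$, we have $\delta(q,k)\ge2^{-14k}$.*

*Proof.* Use one chain of length $k$ and weight $1$. Let $\mathbf x,\mathbf x'$ be its chain vectors, and set all $\mathbf g_{j,s}=\mathbf 0$. Apply Lemma 1 and (6). ∎

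### 2.3 | A hierarchy of chains

If $q\ge2$, the vectors $\mathbf g_{j,s}$ can serve as chain vectors for further chains. The constraint $\mathbf g_{j,s}\le\mathbf f_j/q$ then forces comparatively large entries into $F$. We use the two spare rows to compensate for all of these entries at once.

**Theorem 3.** *Let $q\ge2$ and $\ell\ge0$ be integers, and let $1\le k\le4q^\ell2^{\ell^2/2}$. Then $\log(1/\delta(q,k))\le O\big(2^\ell(\ell+\log q)\big)$.*

*Proof.* Put $M:=\ell+3$. We use consecutive groups of indices $G_1,\dots,G_M$ with sizes $m_i:=|G_i|$.

Let $G_1:=\{1\}$ and $G_2:=\{2\}$. Put $U_3:=G_1\cup G_2$ and $U_i:=G_{i-1}$ for $i\ge4$. For $i\ge3$, let $G_i$ consist of $\frac12|U_i|\lfloor q/2\rfloor$ disjoint chains of length $2^i$. The sets $U_i$ are disjoint and have even size. Moreover,
$$q\,2^{i-3}|U_i|\le m_i\le q\,2^i|U_i| .$$
Hence $\log m_i\le i\log q+i^2$ and
$$m_M\ge2q^{\ell+1}2^{\ell(\ell+1)/2}\ge k .$$

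*Weights.* Let $\beta_0:=1$ and $\beta_1:=1/2$. Define
$$\omega_i:=\Big(\frac q{\eta_M}\Big)^22^{14\cdot2^i},\qquad \beta_{i+1}:=\frac{\beta_i\beta_{i-1}^2}{6m_{i+1}\omega_i}\quad(1\le i<M),$$
$$\alpha_i:=\frac{\eta_M\beta_{i-1}\beta_i}q,\qquad \mu_i:=\alpha_i^2\,2^{-14\cdot2^i}=\frac{(\beta_{i-1}\beta_i)^2}{\omega_i}.$$
Both $\beta_i$ and $\mu_i$ decrease with $i$, and
$$m_{i+1}\beta_{i+1}\le\tfrac12m_i\beta_i,\qquad m_{i+1}\beta_{i+1}\beta_i=\mu_i/6. \tag{7}$$

*Data for Lemma 1.* Give each chain in $G_i$ the weight $\alpha_i$. Between groups, set
$$F_{jj'}:=h^{(M)}_{ii'}\beta_i\beta_{i'}\qquad(j\in G_i,\ j'\in G_{i'},\ i<i').$$
All other entries of $F$, apart from those of the chains, are zero. By (7), the entries between groups add at most
$$\tfrac12\beta_i\sum_{i'>i}m_{i'}\beta_{i'}\le\mu_i/6 \tag{8}$$
to $\varphi_j$ for $j\in G_i$. Together with (5), this gives $\varphi_j\le1/2$.

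For $j\in G_i$, let $x_j:=\beta_i\cos(i/M)$ and $x'_j:=\beta_i\sin(i/M)$. Both vectors have sum at most $\sum_im_i\beta_i\le1$.

The group $G_i$, $i\ge3$, has exactly $|U_i|\lfloor q/2\rfloor$ chain vectors. Use them as the vectors $\mathbf g_{j,s}$ with $j\in U_i$, and let $\mathbf g_{j,s}:=\mathbf 0$ for $j\in G_M$. This choice is admissible. Indeed, these chain vectors are supported on $G_i$ and have entries at most $\alpha_i$, while
$$F_{jj'}/q\ge\eta_M\beta_{i-1}\beta_i/q=\alpha_i\qquad(j\in U_i,\ j'\in G_i).$$

*Estimate of $Q$.* We split $\mathbf y^TQ\mathbf y$ into three parts.

First, apply (4) with $m=M$ and $z_i=\beta_i\sum_{j\in G_i}y_j$. The vectors $\mathbf x,\mathbf x'$ and the entries of $F+F^T$ between groups together contribute at least
$$\eta_M(\beta_1^2y_1^2+\beta_2^2y_2^2)\ge\mu_1y_1^2+\mu_2y_2^2 .$$
Second, by (6), the chains in $G_i$ contribute at least $\mu_i\sum_{j\in G_i}y_j^2$ for each $i\ge3$. Third, by (8), the remaining share of the $\varphi_j$ subtracts at most $\frac12\mu_i\sum_{j\in G_i}y_j^2$ for each $i$. Therefore $Q\succeq\frac12\mu_MI$.

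Now restrict all data to the first $k$ indices. Since $F$ is strictly upper triangular, the discarded vectors $\mathbf g_{j,s}$, $j>k$, vanish on these indices. The row sums $\varphi_j$ can only decrease, and $\mathbf x,\mathbf x'$ remain nonzero. Thus the new matrix (3) dominates the leading $k$-by-$k$ block of $Q$. Lemma 1 gives $\delta(q,k)\ge\mu_M/2$.

*Size of $\mu_M$.* The numbers $\gamma_i:=-\log(\beta_{i-1}\beta_i)$ satisfy $\gamma_1=1$ and
$$\gamma_{i+1}=2\gamma_i+\log(6m_{i+1}\omega_i)=2\gamma_i+O(2^i+i\log q+\log M).$$
Dividing by $2^{i+1}$ and summing, we get $\gamma_M=O(2^M(M+\log q))$. The same bound holds for $\log(2/\mu_M)=1+2\gamma_M+\log\omega_M$. ∎

## 3 | OPTIMALITY ANALYSIS

In this section, we bound $\Delta$ from above. Let $C=(c_{ij})$ be an $n$-by-$n$ stochastic matrix, with its columns ordered so that their sums satisfy $d_1\ge\dots\ge d_n$. Convexity gives $(\sum_jc_{ij}y_j)^2\le\sum_jc_{ij}y_j^2$ for each $i$. Hence
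$$C^TC\preceq\mathrm{Diag}(d_1,\dots,d_n),\qquad d_k\ge\sigma_k(C)^2. \tag{9}$$

### 3.1 | At most one spare row

The following proof merges columns and then uses the signs of a second eigenvector, in the spirit of Fiedler [11].

**Theorem 4.** *If $r\le1$, then $\Delta=0$.*

*Proof.* Suppose that $\sigma_k(C)^2>q$. By continuity, we may assume that $C$ is positive. By (9), $d_1,\dots,d_k>q$, and so $d_j<1\le q$ for $j>k$.

The subspace $\{\mathbf y:y_2=\dots=y_k\}$ has codimension $k-2$. It therefore contains a plane on which $C^TC-qI$ is positive definite. Let $\hat C$ be the stochastic matrix obtained from $C$ by replacing columns $2,\dots,k$ with their sum. Let
$$\Lambda:=\mathrm{Diag}(q,\,q(k-1),\,q,\dots,q).$$
Then the problem $\hat C^T\hat C\mathbf z=\lambda\Lambda\mathbf z$ has two eigenvalues greater than one. The largest has a positive eigenvector, by Perron's theorem. An eigenvector $\mathbf z$ for the second, $\lambda>1$, is $\Lambda$-orthogonal to it and so takes both signs.

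Let $T_+$ and $T_-$ be the sets of indices at which $\hat C\mathbf z$ is positive and negative, respectively. Choose $j_+$ with $z_{j_+}=\max_jz_j>0$. Every entry of $\hat C\mathbf z$ is at most $z_{j_+}$, so
$$\lambda\Lambda_{j_+j_+}z_{j_+}=\sum_i\hat c_{ij_+}(\hat C\mathbf z)_i\le z_{j_+}\sum_{i\in T_+}\hat c_{ij_+}.$$
Thus both $|T_+|$ and the sum of column $j_+$ exceed $\Lambda_{j_+j_+}$. The second fact forces $j_+\in\{1,2\}$.

The same argument applies to $T_-$ and an index $j_-$ at which $\mathbf z$ is minimal. Since $j_+\ne j_-$, we obtain
$$n\ge|T_+|+|T_-|\ge(q+1)+(q(k-1)+1)=qk+2,$$
a contradiction. ∎

### 3.2 | Counting columns at each scale

From now on, let $r\ge2$ and let $C$ attain $\sigma_k(C)^2=q+\Delta$. By (1), (2), and Theorem 2, we have $0<\Delta<1$.

Write $C=C_0+E$, where $C_0$ is a stochastic matrix of zeros and ones that marks a largest entry in each row of $C$. Put $w_i:=1-\max_jc_{ij}$. Row $i$ of $E$ has one entry $-w_i$, and its other entries are nonnegative with sum $w_i$. Since $\sum_jc_{ij}^2\le1-w_i$ and $\|C\|_F^2\ge k(q+\Delta)$, we have
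$$\sum_iw_i+k\Delta\le r. \tag{10}$$

Let $R_j$ be the set of rows of $C_0$ with a one in column $j$. By (10), $\sum_j\big||R_j|-d_j\big|\le2r$. By (9), the terms in
$$\sum_{j\le k}(d_j-q)+\sum_{j>k}d_j=r \tag{11}$$
are nonnegative. Hence the set $J:=\{j\le k:|R_j|=q\}$ has at least $k-3r$ elements. At most $r+3qr\le4qr$ rows lie outside $\bigcup_{j\in J}R_j$.

For $j\in J$, put $v_j:=\sum_{i\in R_j}w_i$ and $t_j:=v_j+\Delta$. Then $\sum_{j\in J}t_j\le r$ by (10). For integers $s\ge1$ and real $x\ge0$, define
$$J_s:=\{j\in J:2^{-s}<t_j\le2^{1-s}\},\qquad N(x):=|\{j\in J:t_j>2^{-x}\}| .$$
The function $N$ is nondecreasing, and
$$N(x)\le r2^x\ \text{ for all }x\ge0,\qquad N(x)\ge k-3r\ \text{ for }x>\log(1/\Delta). \tag{12}$$

We need a variant of the usual trace bound for the rank.

**Lemma 3.** *If $X\succeq Y$ and $\mathrm{tr}(X)<0$, then $\nu(X)\ge\mathrm{tr}(X)^2/\|Y\|_F^2$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $X$ with negative eigenvalues. Then $\mathrm{tr}(X)\ge\mathrm{tr}(\Pi X)\ge\mathrm{tr}(\Pi Y)\ge-\sqrt{\nu(X)}\,\|Y\|_F$. ∎

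**Lemma 4.** *Let $S=J_s$ have $m\ge1$ elements, and put $t:=2^{-s}$. Let $W:=(C_0)_S^TE_S$ and $Y:=W+W^T-\Delta I$. Then $\mathrm{tr}(Y)\le-mt$ and $\|Y\|_F\le8t\sqrt m$.*

*Proof.* Row $j$ of $W$ has diagonal entry $-v_j$. Its other entries are nonnegative with sum at most $v_j$. Hence $\mathrm{tr}(Y)=-\sum_{j\in S}(2v_j+\Delta)\le-mt$. Since $v_j\le2t$ and $\Delta\le2t$, we also have $\|W\|_F^2\le8mt^2$ and $\|Y\|_F\le(2\sqrt8+2)t\sqrt m$. ∎

**Theorem 5.** *If $q=1$ and $r\ge2$, then $\log(2/\Delta)\ge(K-4)/64$.*

*Proof.* Use the notation of Lemma 4. Each $R_j$ with $j\in S$ is a single row. Let $\tilde C$ and $\tilde E$ consist of these rows of $C$ and $E$. Then
$$X:=\tilde C\tilde C^T-(1+\Delta)I=Y+\tilde E\tilde E^T\succeq Y,\qquad \mathrm{tr}(X)\le-\sum_{j\in S}t_j\le-mt .$$
Lemmas 3 and 4 give $\nu(X)\ge m/64$. On the other hand, $X$ is a principal submatrix of $CC^T-(1+\Delta)I$, which has at most $n-k=r$ negative eigenvalues. Thus $|J_s|\le64r$ for every $s$.

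The set $J_s$ is empty for $s>\log(2/\Delta)$, and $N(0)\le r$. Therefore $k-3r\le|J|\le r+64r\log(2/\Delta)$. ∎

For $q\ge2$, the columns at one scale are limited by the number of columns above the square root of that scale.

**Lemma 5.** *If $q\ge2$, then $|J_s|\le1280\,q\,\big(r+N(s/2+4)\big)$ for all $s\ge1$.*

*Proof.* The right side is nondecreasing in $s$. We may therefore assume that $m:=|J_s|\ge|J_{s'}|$ for all $s'\le s$. The claim is trivial if $m\le16r$. It is also trivial if $s\le8$, since then $m\le N(s)\le N(s/2+4)$. So let $m>16r$ and $s>8$, and use the notation of Lemma 4.

We first eliminate the columns with small sums. Let $L:=\{j>k:d_j\le1/2\}$ and $Z:=C_L^T(C_0)_S$. By (11), $|L|\ge n-k-2r$. By (9), $\|C_L\mathbf z\|^2\le\frac12\|\mathbf z\|^2$. Moreover,
$$\|C_S\mathbf y\|^2=q\|\mathbf y\|^2+\mathbf y^T(W+W^T)\mathbf y+\|E_S\mathbf y\|^2,$$
$$2(C_S\mathbf y)^TC_L\mathbf z\le\|Z\mathbf y\|^2+\|\mathbf z\|^2+\|E_S\mathbf y\|^2+\|C_L\mathbf z\|^2 .$$
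Put $X:=Y+2E_S^TE_S+Z^TZ$. Since $q\ge2$, it follows that
$$\|C_S\mathbf y+C_L\mathbf z\|^2-(q+\Delta)(\|\mathbf y\|^2+\|\mathbf z\|^2)\le\mathbf y^TX\mathbf y-\Delta\|\mathbf z\|^2 .$$
Hence $\nu(X)+|L|\le\nu\big(C^TC-(q+\Delta)I\big)\le n-k$, and so $\nu(X)\le2r$.

Next we remove the rows at large scales. Put $s_0:=\lceil s/2\rceil+3$, so that $s_0\le s$ and $4^{-s_0}\le t/64$. Form $E'$ from $E_S$ by keeping the rows in those $R_j$ with $j\in J$ and $t_j\le2^{-s_0}$, and setting all other rows to zero. At most $4qr+qN(s_0)$ rows are set to zero. This number bounds the rank of $X-X'$, where
$$X':=Y+2E'^TE'+Z^TZ\succeq Y .$$
Consequently,
$$\nu(X')\le2r+4qr+qN(s_0)\le5q\big(r+N(s_0)\big). \tag{13}$$

It remains to estimate the trace of $X'$. Row $i$ of $E$ has squared norm at most $2w_i^2$. We treat separately the sets $J_{s'}$ with $s_0<s'\le s$ and the indices $j\in J$ with $t_j\le t$. This gives
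$$2\|E'\|_F^2\le4\sum_{j\in J:\ t_j\le2^{-s_0}}t_j^2\le4\Big(m\sum_{s'>s_0}4^{1-s'}+tr\Big)\le4\Big(\frac{mt}{48}+\frac{mt}{16}\Big)=\frac{mt}3 .$$
Column $j$ of $Z$ is nonnegative with sum at most $v_j\le2t$. Thus $\|Z\|_F^2\le4mt^2\le mt/6$.

By Lemma 4, $\mathrm{tr}(X')\le-mt/2$. Lemmas 3 and 4 now give $\nu(X')\ge m/256$. Combining this with (13) and $s_0\le s/2+4$ proves the claim. ∎

The recursion in Lemma 5 is of the type that occurs in Mahler's partition problem [12,13]. We solve it directly, uniformly in $q$.

**Theorem 6.** *Let $q\ge2$ and $r\ge2$. For every integer $\ell\ge0$,*
$$(K-2)\,\Delta^{1/2^\ell}\le A_\ell:=2\,(2^{17}q)^\ell\,2^{\ell(\ell+1)/2}.$$

*Proof.* Put $P(x):=1+N(x)/r$. We show by induction on $\ell$ that $P(x)\le A_\ell2^{x/2^\ell}$ for all $x\ge0$. For $\ell=0$, this follows from (12).

Let $\ell\ge1$ and $T:=\lfloor x\rfloor+1$. Lemma 5, the bound $N(0)\le r$, and the induction hypothesis give
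$$P(x)\le2+\frac1r\sum_{s=1}^T|J_s|\le1282\,q\sum_{s=1}^TP(s/2+4)\le1282\cdot16\,qA_{\ell-1}\sum_{s=1}^T2^{s/2^\ell}.$$
Since $1-2^{-\theta}\ge\theta/2$ on $[0,1]$, the last sum is at most $2^{\ell+2}\,2^{x/2^\ell}$. Hence
$$P(x)\le2^{17+\ell}qA_{\ell-1}2^{x/2^\ell}=A_\ell2^{x/2^\ell}.$$
Finally, $P(x)\ge K-2$ for $x>\log(1/\Delta)$ by (12). Let $x$ decrease to $\log(1/\Delta)$. ∎

## 4 | EXTENSION

In this section, we count the singular values above a given level and then pass to rectangular matrices.

**Corollary 1.** *Let $q\ge1$ and $2\le k\le n$ be integers. An $n$-by-$n$ stochastic matrix with at least $k$ singular values greater than $\sqrt q$ exists if and only if $n\ge qk+2$. For $n\ge3$, the maximum number of singular values greater than one is $n-2$.*

*Proof.* If $n\ge qk+2$, append stochastic rows and zero columns to the matrix of Theorem 2. If $n<qk$, use $k\sigma_k^2\le n$. If $n\in\{qk,qk+1\}$, use Theorem 4. The last statement is the case $q=1$, supplemented for $n=3$ by the matrix $\mathbf e\mathbf e_1^T$. ∎

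**Corollary 2.** *Let $n\ge2$ and $0<\varepsilon\le1$. Let $d$ be the least number of indices $i$ with $\sigma_i(C)^2<1+\varepsilon$, taken over all $n$-by-$n$ stochastic matrices $C$. Then*
$$d\asymp1+\frac n{\log(2/\varepsilon)}.$$

*Proof.* We have $d\ge1$ because $\|C\|_F^2\le n$. If $d<n/2$, then $k:=n-d$ has $q=1$, $r=d$, and $\Delta\ge\varepsilon$. Parts (i) and (ii) of Theorem 1 give $n-d\le68\,d\log(2/\varepsilon)$. This proves the lower bound, which is trivial when $d\ge n/2$.

For the upper bound, put $r:=\max\{2,\lceil57n/\log(2/\varepsilon)\rceil\}$. If $r\ge n/2$, then $d\le n\le2r$. Otherwise Theorem 1(ii) gives $\Delta(n,n-r)\ge\varepsilon$, and so $d\le r$. ∎

The matrices constructed in Section 2 have only $k$ nonzero columns, and appending zero columns does not change $\sigma_k$. Therefore Theorem 1 holds unchanged when the maximum is taken over $n$-by-$n'$ stochastic matrices, for any $k\le n'\le n$.

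The case $n'=k$ has a statistical meaning. The rows of $C$ are then the $n$ runs of a mixture experiment with $k$ ingredients, and $C^TC$ is the information matrix of the first-degree model. An exact design is E-optimal if it maximizes $\sigma_k(C)^2$. When the runs may carry arbitrary weights, the design with equal weights on the vertices of the simplex is optimal in a strong sense [14]. For exact designs the situation is different.

**Corollary 3.** *For $2\le k\le n$, the first-degree mixture model with $k$ ingredients has an E-optimal $n$-run design supported on the vertices of the simplex if and only if $n\equiv0$ or $1\pmod k$.*

*Proof.* The best design supported on the vertices has $\sigma_k^2=q$. Apply Theorem 1(i) with $n'=k$. ∎

## 5 | NUMERICAL EXAMPLES

We give two examples, neither of which relies on floating-point computation.

**Example 1.** The smallest order with $\Delta>0$ is $n=5$, with $k=3$. Let
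$$C=\frac19\begin{bmatrix}8&0&1\\0&9&0\\0&0&9\\6&3&0\\0&6&3\end{bmatrix},\qquad 81\,(C^TC-I)=\begin{bmatrix}19&18&8\\18&45&18\\8&18&10\end{bmatrix}.$$
The leading principal minors of the matrix on the right are $19$, $531$, and $1458$. Appending two zero columns to $C$ therefore gives a $5$-by-$5$ stochastic matrix with three singular values greater than one.

**Example 2.** The largest tests in Reference 1 have $n=5000$ and use the residual tolerance $10^{-10}$. By Corollary 1, some realizable lists of this length have $\sigma_{4998}>1$. By Theorem 5 with $K=2499$, every realizable list satisfies
$$\sigma_{4998}^2-1\le2^{1-2495/64}<4\times10^{-12}.$$
The largest possible excess is thus below the tolerance. A small residual in that test does not by itself certify that the computed matrix has $4998$ singular values greater than one.

## 6 | CONCLUDING REMARKS

We have shown that the maximum of $\sigma_k^2$ over stochastic matrices of order $n=qk+r$ equals $q$ exactly when $r\le1$. In all other cases, we have determined $\log(2/\Delta)$ up to absolute constant factors. We have not tried to optimize these constants, and we do not know the exact value of $\Delta$ for any $r\ge2$. It would be interesting to decide whether $n^{-1}\log\Delta(n,n-2)$ converges and, if so, to find its limit.

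## APPENDIX

In this appendix, we combine the results of Sections 2 and 3.

*Proof of Theorem 1.* If $r\ge2$, then (2) and Theorem 2 give $\Delta\ge2^{-56K}$. Together with Theorem 4, this proves (i). It also gives $\log(2/\Delta)\le57K$. If $q=1$, then Theorem 5 and $\log(2/\Delta)\ge1$ give
$$K\le4+64\log(2/\Delta)\le68\log(2/\Delta).$$
This proves (ii).

For (iii), put $a:=\log p\ge1$ and $\lambda:=u-a>0$. Then
$$a\lambda+\lambda^2/2=\log K,\qquad u2^u/p=(a+\lambda)2^\lambda. \tag{A1}$$

Take $\ell:=\lceil\lambda\rceil$. By (A1), $p^\ell2^{\ell^2/2}\ge K$. Since $\delta(q,k')\ge\delta(p,k')$, inequality (2) and Theorem 3 give
$$\log(2/\Delta)=O\big(2^\ell(\ell+a)\big)=O\big((a+\lambda)2^\lambda\big).$$

For the reverse inequality, suppose first that $\lambda\le20$. Since $p\le2K$, we have $(a+\lambda)2^\lambda=O(\log(2K))$. By (1), $\log(2K)\le\log(2/\Delta)$, as required.

Now suppose that $\lambda>20$. Then $K>p^{20}$ by (A1), so $p=q$ and $K\ge4$. Take $\ell:=\lfloor\lambda\rfloor-20$. By (A1) and $\lambda-\ell\ge20$,
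$$\begin{aligned}\log\frac{K-2}{A_\ell}&\ge a(\lambda-\ell)+\frac{(\lambda-\ell)(\lambda+\ell)}2-\frac{35}2\ell-2\\&\ge20a+10\lambda-\frac{15}2\ell-2\ \ge\ a+\lambda .\end{aligned}$$
Theorem 6 therefore yields
$$\log(1/\Delta)\ge2^\ell(a+\lambda)\ge2^{-21}(a+\lambda)2^\lambda .$$
This proves (iii). ∎
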